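\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\px}{\partial_x}
\newcommand{\pt}{\partial_t}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Global control of higher-order KdV equations]{A short proof of global control and stabilization for higher-order KdV equations on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the KdV-type equation of order $2j+1$, $j\ge1$, on the circle, with a mass-preserving control localized by a smooth cutoff. Capistrano-Filho, Kwak and Vielma Leal proved two global results in $H^s(\T)$, $s\ge0$. The natural feedback drives every solution exponentially to its mean, and any two states with the same mean can be joined in a time depending on their size. We give a short, self-contained proof of both. The main step is a weighted inequality for an ordinary differential operator, which absorbs the nonlinearity using only the $L^2$ norm of the solution. The proof needs no compactness argument, propagation of singularities, unique continuation theorem, Ingham inequality or Bourgain space. It also bounds the control time by $Ce^{CR^2}$ for states of fixed mean and $H^s$ norm at most $R$.
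\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
The Korteweg--de Vries (KdV) and Kawahara equations describe long water waves of small amplitude. They are the cases $j=1$ and $j=2$, without forcing, of
\begin{equation}\label{eq:main}
\pt u+(-1)^{j+1}\px^{2j+1}u+\tfrac12\px(u^2)=Gh,\qquad x\in\T=\R/2\pi\Z,
\end{equation}
where $j\ge1$ is an integer and $u$ is real-valued. The control $h$ acts through the operator of Russell and Zhang \cite{RZ96},
\[
Gh=g\Big(h-\int_\T gh\,dx\Big),\qquad g\in C^\infty(\T),\quad g\ge0,\quad\int_\T g\,dx=1 .
\]
The control region $\omega=\{g>0\}$ may be arbitrarily small. Since $Gh$ has integral zero, the mean $[u]=\frac1{2\pi}\int_\T u\,dx$ is conserved. We fix $j$ and $g$ throughout.

\subsection{Problems under consideration}
We are concerned with two questions about data of arbitrary size.

\medskip
\noindent\textbf{Exact control problem.} \emph{Are any two states with the same mean joined by a solution of \eqref{eq:main}, for some $h$?}

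\medskip
\noindent\textbf{Stabilization problem.} \emph{Under the feedback $h=-G^*u$, does every solution tend exponentially to its mean?}

\subsection{Review of the results in the literature}
For KdV, Russell and Zhang \cite{RZ96} solved both problems for small data, using the spaces of Bourgain \cite{Bo}. Laurent, Rosier and Zhang \cite{LRZ} removed the smallness assumption, and Zhao and Zhang \cite{ZZ} obtained the global results for the Kawahara equation. For general $j$, the local results are due to Zhao and Bai \cite{ZB}, and the global ones to Capistrano-Filho, Kwak and Vielma Leal \cite{CKV}.

The proofs in \cite{LRZ,CKV} establish an observability inequality by contradiction. Propagation of compactness in Bourgain spaces produces a limiting solution that is constant on $\omega$. Propagation of regularity shows that it is smooth, and a unique continuation theorem (in \cite{CKV}, that of Saut and Scheurer \cite{SS}) shows that it is constant everywhere. Local controllability is proved separately, by the moment method and Ingham's inequality. Propagation and unique continuation also underlie the recent observability result of Chen, Xiang, Zhang and Zhao \cite{CXZZ} for the linearized KdV equation. Niu, Wang and Xiang \cite{NWX} have a different approach to linear observability, which gives local controllability of KdV from measurable sets.

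\subsection{Notation and main results}
We write $\norm{\cdot}_s$ for the norm of $H^s=H^s(\T)$, with Fourier weight $(1+k^2)^{s/2}$, and $\norm\cdot=\norm\cdot_0$ for the $L^2$ norm. The functions of mean zero form the subspace $H^s_0$. Unless otherwise stated, constants $C$ depend only on $j$, $g$, $s$ and the mean $\mu$.

We prove the following two statements. They are Theorems 1.3 and 1.4 of \cite{CKV}, with bounds for $T$ and $\alpha$ added.

\begin{theorem}\label{thm:control}
Let $s\ge0$, $\mu\in\R$ and $R>0$. There is a time $0<T\le Ce^{CR^2}$ with the following property. Whenever $u_0,u_1\in H^s$ have mean $\mu$ and $\norm{u_0}_s,\norm{u_1}_s\le R$, there are $h\in L^2(0,T;H^s)$ and a solution $u\in C([0,T];H^s)$ of \eqref{eq:main} with $u(0)=u_0$ and $u(T)=u_1$.
\end{theorem}

\begin{theorem}\label{thm:stab}
Let $\mu\in\R$. There is $\gamma=\gamma(j,g,\mu)>0$ with the following property. For $s\ge0$ and $u_0\in H^s$ of mean $\mu$, equation \eqref{eq:main} with $h=-G^*u$ and $u(0)=u_0$ has a unique solution in $C([0,\infty);H^s)\cap L^4_{\rm loc}([0,\infty)\times\T)$, and
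\[
\norm{u(t)-\mu}_s\le\alpha(\norm{u_0-\mu})\,e^{-\gamma t}\,\norm{u_0-\mu}_s\qquad(t\ge0),
\]
where $\alpha(R)=\exp(Ce^{CR^2})$.
\end{theorem}

\begin{remark}
The solutions constructed in \cite{CKV} belong to this uniqueness class, so they coincide with ours. The local theorems of \cite{ZB} recalled in \cite{CKV}, on control in any time and on prescribed decay rates, are neither used nor reproved here.
\end{remark}

\subsection{Heuristic of the article}
We view the nonlinearity as a linear term $\px(aw)$, where $w$ is $u$ minus a local average and $a$ is bounded in $L^\infty_tL^2_x$. We cut the circle open inside $\omega$ and integrate the equation $2j$ times in $x$. After this, no derivative falls on $aw$ or on the errors made by the cutoff. A Carleman estimate for the integrated equation absorbs the term $aw$, and bounds $\int\norm{u}^2dt$ by the initial energy. Since $\norm{u(t)}$ is nonincreasing, exponential decay follows, as in Datko's theorem \cite{Da}.

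The Carleman estimate takes one integration by parts. It is a variant of the inequalities of H\"ormander \cite{Ho55} and Tr\`eves (see \cite[Lemma 17.2.2]{Ho}), which bound $q'(\partial)V$ by $q(\partial)V$ for a polynomial $q$. Reductions to first-order factors occur in Carleman estimates for KdV-type equations on the line \cite{EKPV,Is}, and Carleman estimates are an established tool for KdV on an interval \cite{RoZ}. Our contribution is the integrated form and its direct use on the nonlinear problem.

For the Cauchy problem we combine Zygmund's $L^4$ argument \cite{Zy} with one normal form step at high frequencies. Normal forms were used for periodic KdV by Babin, Ilyin and Titi \cite{BIT}, and together with Bourgain spaces by Erdo\u gan and Tzirakis \cite{ET}. Local controllability comes from stabilization by Russell's principle \cite{Ru}. The linear decay in $H^s$ is deduced from that in $L^2$, and global control from local control, as in \cite{LRZ}.

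Only textbook facts are used without proof. The least elementary are interpolation between the spaces $H^s$ and M.~Riesz's theorem that Fourier partial sums are uniformly bounded on $L^4(\T)$.

\subsection{Structure of the paper}
Section \ref{sec:pre} contains the estimates for the Cauchy problem, and Section \ref{sec:carleman}, which is independent of them, the Carleman estimate. Theorems \ref{thm:stab} and \ref{thm:control} are proved in Sections \ref{sec:stab} and \ref{sec:control}. Section \ref{sec:remarks} has some comments, and Appendix \ref{app} gives the contraction argument for well-posedness.

\section{Preliminaries}\label{sec:pre}

\subsection{Reduction to mean zero}
The operator $G$ is self-adjoint on $L^2$, is bounded from $H^s$ to $H^s_0$, and annihilates constants. Set
\[
n=2j+1,\qquad A=(-1)^j\px^n-\mu\px,\qquad P=\pt-A .
\]
Replacing $u$ by $u-\mu$, we work from now on with solutions of mean zero of
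\begin{equation}\label{eq:open}
Pu+\tfrac12\px(u^2)=Gh .
\end{equation}
The closed-loop equation is
\begin{equation}\label{eq:closed}
Pu+\tfrac12\px(u^2)=-G^2u .
\end{equation}
The group $W(t)=e^{tA}$ multiplies $e^{ikx}$ by $e^{it(k^n-\mu k)}$, so it is unitary on each $H_0^s$. By bounded perturbation, $A-G^2$ generates a semigroup $S(t)$ on each $H_0^s$. We put
\[
DF(t)=\int_0^tW(t-t')F(t')\,dt',\qquad Q(u,v)=-\tfrac12D\px(uv).
\]
Duhamel's formula for $S$ reads
\begin{equation}\label{eq:WS}
Wf-Sf=D(G^2Sf).
\end{equation}

\subsection{Function spaces}
Time norms in this section are taken over $(0,T)$. Let $X=X^0$ be the Banach space of $u\in C([0,T];H^0_0)$ such that
\[
\norm u_X=\norm u_{L^\infty L^2}+\norm u_{L^4L^4}+\norm{Pu}_{L^{4/3}H^{-1}}<\infty .
\]
Let $\Pi_N$ be the projection onto the frequencies $|k|\ge N$. By M.~Riesz's theorem it is bounded on $X$, uniformly in $N$ and $T$. For $s>0$ and $f\in H^s_0$, summing a geometric series gives
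\begin{equation}\label{eq:tails}
\norm f_s^2\simeq\sum_{N=1,2,4,\dots}N^{2s}\norm{\Pi_Nf}^2 .
\end{equation}
Accordingly, for $s>0$ we define the Banach space $X^s\subset X$ by
\[
\norm u_{X^s}^2=\sum_{N=1,2,4,\dots}N^{2s}\norm{\Pi_Nu}_X^2 .
\]
The tails of this series control $\sup_t\norm{\Pi_Nu(t)}_s^2$, so $X^s$ embeds in $C([0,T];H_0^s)$.

\subsection{Linear and bilinear estimates}
In the next two lemmas $s\ge0$, and $C$ may also depend on an upper bound for $T$.

\begin{lemma}\label{lem:lin}
For $f$ and $F$ of mean zero in $x$,
\begin{gather}
\norm{Wf+DF}_{L^\infty L^2}+\norm{Wf+DF}_{L^4L^4}\le C\big(\norm f+\norm F_{L^1L^2}\big),\label{eq:L4}\\
\norm{Wf+DF}_{X^s}\le C\big(\norm f_s+T^{1/4}\norm F_{L^2H^s}\big).\label{eq:lin}
\end{gather}
\end{lemma}

\begin{proof}
To bound $\norm{Wf}_{L^4L^4}$ we may take $\mu=0$, because the drift only translates $x$. For $f=\sum f_ke^{ikx}$,
\[
|W(t)f|^2=\sum_k|f_k|^2+\sum_{k\ne l}f_k\overline{f_l}\,e^{i(k-l)x+i(k^n-l^n)t}.
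\]
For $d\neq0$, the polynomial $(l+d)^n-l^n$ has degree $n-1$ in $l$. Each space-time frequency therefore occurs at most $n-1$ times in the last sum, and Parseval's identity on $\T^2$ gives $\norm{Wf}_{L^4(\T^2)}\le C\norm f$. Minkowski's inequality now yields \eqref{eq:L4}.

Since $P(Wf+DF)=F$, H\"older's inequality in time gives \eqref{eq:lin} for $s=0$. For $s>0$, apply this case to $\Pi_Nf$ and $\Pi_NF$ and use \eqref{eq:tails}.
\end{proof}

\begin{lemma}\label{lem:bil}
For $u,v\in X^s$,
\[
\norm{Q(u,v)}_{X^s}\le CT^{1/4}\big(\norm u_{X^s}\norm v_X+\norm u_X\norm v_{X^s}\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat $s=0$. The case $s>0$ then follows by summation from
\[
\Pi_{2N}Q(u,v)=\Pi_{2N}\big(Q(\Pi_Nu,v)+Q(u-\Pi_Nu,\Pi_Nv)\big).
\]

Let $\Omega(k,l)=(k+l)^n-k^n-l^n$. For integers with $kl(k+l)\ne0$ we have
\[
|\Omega(k,l)|\ge|kl(k+l)|.
\]
Indeed, both sides are unchanged if the triple $(k,l,-k-l)$ is permuted or multiplied by $-1$, and for $k,l\ge1$ the binomial formula gives the inequality. In terms of Fourier coefficients, define the symmetric bilinear map
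\[
B(u,v)=-\sum_{kl(k+l)\ne0}\frac{k+l}{\Omega(k,l)}\,u_kv_l\,e^{i(k+l)x}.
\]
Its symbol is bounded by $|kl|^{-1}$, and $|k+l|\,|kl|^{-1}\le|k|^{-1}+|l|^{-1}$. Since $\sum|v_l/l|\le C\norm v$, Young's inequality gives
\begin{equation}\label{eq:B}
\norm{B(u,v)}\le C\norm u_{-1}\norm v,\qquad\norm{B(u,v)}_1\le C\norm u\norm v .
\end{equation}
The symbol was chosen so that
\[
PB(u,v)=\px(uv)+B(Pu,v)+B(u,Pv).
\]
This is the product rule when $u$ and $v$ have finitely many modes, and it extends to $u,v\in X$ by Fourier truncation and \eqref{eq:B}.

Let $\norm u_X,\norm v_X\le1$ and $N=T^{-1/4}$. Then $\px(uv)=Pb+F$, where
\[
b=\Pi_NB(u,v),\qquad F=(1-\Pi_N)\px(uv)-\Pi_N\big(B(Pu,v)+B(u,Pv)\big).
\]
Hence $-2Q(u,v)=b-Wb(0)+DF$. From \eqref{eq:B}, the embedding $H^1\subset L^4$ and the bound $\norm{uv}_{L^2L^2}\le1$, we get
\[
\norm b_{L^\infty L^2}\le CN^{-1},\quad\norm b_{L^4L^4}\le CT^{1/4},\quad\norm F_{L^1L^2}\le NT^{1/2}+CT^{1/4}.
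\]
By \eqref{eq:L4}, the first two terms of $\norm{Q(u,v)}_X$ are at most $CT^{1/4}$. The third is at most $\norm{uv}_{L^{4/3}L^2}\le T^{1/4}$.
\end{proof}

These lemmas give the following result by the usual iteration, which is written out in Appendix \ref{app}.

\begin{proposition}\label{prop:wp}
Let $s\ge0$ and $u_0\in H^s_0$ with $\norm{u_0}\le R$. Then \eqref{eq:closed} has a unique solution $u\in C([0,\infty);H^s_0)\cap L^4_{\rm loc}([0,\infty)\times\T)$ with $u(0)=u_0$. The norm $\norm{u(t)}$ is nonincreasing, the map $u_0\mapsto u(t)$ is continuous in $L^2$, and $u$ is smooth if $u_0$ is. Moreover, there is $\kappa\in(0,1]$, independent of $R$ and $u_0$, such that
\begin{equation}\label{eq:compare}
\norm{u(t)-S(t)u_0}_s\le C\norm{u_0}\,\norm{u_0}_s\qquad\text{for }0\le t\le\tau:=\kappa(1+R)^{-4}.
\end{equation}
\end{proposition}

\section{An integrated Carleman estimate}\label{sec:carleman}

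\subsection{An auxiliary lemma}
For $\lambda>0$ and functions on $[0,\infty)$, set
\[
\phi(x)=\lambda e^{-x}-x,\qquad\norm f_\phi=\norm{e^\phi f}_{L^2(0,\infty)},\qquad Jf(x)=\int_0^xf(y)\,dy .
\]
Since $\phi'\le-1$, we have $|e^\phi Jf|(x)\le\int_0^xe^{-(x-y)}|e^\phi f|(y)\,dy$. Young's inequality gives
\begin{equation}\label{eq:J}
\norm{Jf}_\phi\le\norm f_\phi,\qquad\norm{Jf}_\phi\le\norm{e^\phi f}_{L^1(0,\infty)}.
\end{equation}
The convexity of $\phi$ gives the next bound, which is uniform in $z$.

\begin{lemma}\label{lem:ode}
For all complex-valued $v\in C_c^\infty((0,2\pi))$ and all $z\in\mathbb C$,
\[
e^{-\pi}\sqrt\lambda\,\norm v_\phi\le\norm{J^{n-1}(\px^n-z)v}_\phi .
\]
\end{lemma}

\begin{proof}
Let $y$ be smooth, zero near $0$ and polynomial for large $x$. Then $Y=e^\phi y$ decays exponentially. For $r\in\mathbb C$,
\[
e^\phi(\px-r)y=(Y'-i\operatorname{Im}r\,Y)-(\phi'+\operatorname{Re}r)Y .
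\]
Expanding the square and keeping only the cross term, we find
\begin{equation}\label{eq:first}
\norm{(\px-r)y}_\phi^2\ge-\int_0^\infty(\phi'+\operatorname{Re}r)(|Y|^2)'\,dx=\norm{\sqrt{\phi''}\,y}_\phi^2 .
\end{equation}
Factor $q(\xi)=\xi^n-z=\prod_{m=1}^n(\xi-r_m)$, and put
\[
V=J^{n-1}v,\qquad y_m=\prod_{l\ne m}(\px-r_l)V .
\]
On functions vanishing near $0$, the operators $J$ and $\px$ are inverse to each other. Therefore
\[
(\px-r_m)y_m=J^{n-1}(\px^n-z)v,\qquad\sum_{m=1}^ny_m=q'(\px)V=nv .
\]
Apply \eqref{eq:first} to each $y_m$. The triangle inequality gives $\norm{\sqrt{\phi''}\,v}_\phi\le\norm{J^{n-1}(\px^n-z)v}_\phi$. Finally, $\phi''\ge\lambda e^{-2\pi}$ on the support of $v$.
\end{proof}

\subsection{The estimate on the circle}
Write $L=\pt+(-1)^{j+1}\px^n$.

\begin{proposition}\label{prop:obs}
Let $I\subset\T$ be a nonempty open arc. Let $w\in C_c^\infty((0,T)\times\T)$, let $a\in C^\infty((0,T)\times\T)$ satisfy $\sup_t\norm{a(t)}\le M$, and put $f=Lw+\px(aw)$. Then
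\[
\norm w_{L^2((0,T)\times\T)}\le Ce^{CM^2}\big(\norm w_{L^2((0,T)\times I)}+\norm f_{L^2((0,T)\times\T)}\big),
\]
where $C$ depends only on $j$ and $I$.
\end{proposition}

\begin{proof}
After a rotation, $0\in I$. Choose $\chi\in C_c^\infty((0,2\pi))$ equal to $1$ on a neighbourhood of $\T\setminus I$. Regard $v=\chi w$ as a function on $\R\times[0,\infty)$ supported in $(0,T)\times(0,2\pi)$. By Leibniz's rule, with constants $c_m$ depending only on $j$,
\[
Lv=-\px(av)+\chi f+\chi'aw+\sum_{m=0}^{n-1}c_m\px^m\big(\chi^{(n-m)}w\big).
\]
Apply $J^{n-1}$, which removes every derivative on the right. Since $n-2\ge1$, the first term can be estimated at each time by \eqref{eq:J}:
\[
\norm{J^{n-2}(av)}_\phi\le\norm{e^\phi av}_{L^1}\le M\norm v_\phi .
\]
For the other terms we use \eqref{eq:J}, the bound $e^\phi\le e^\lambda$, and the fact that $\chi'$ is supported in $I$. The result is
\begin{equation}\label{eq:upper}
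\norm{J^{n-1}Lv}_\phi\le M\norm v_\phi+C(1+M)e^\lambda\big(\norm w_{L^2(I)}+\norm f\big).
\end{equation}

Now take $\lambda=e^{2\pi}(1+M)^2$. The Fourier transform in $t$, with dual variable $\theta$, turns $L$ into $\pm(\px^n-z)$ with $z=(-1)^ji\theta$. Lemma \ref{lem:ode} and Plancherel's theorem give
\[
(1+M)\norm{e^\phi v}_{L^2_{t,x}}\le\norm{e^\phi J^{n-1}Lv}_{L^2_{t,x}} .
\]
Insert \eqref{eq:upper} and cancel $M\norm{e^\phi v}_{L^2_{t,x}}$ on both sides. The claim follows, because $e^\phi\ge e^{-2\pi}$ on $(0,2\pi)$ and $w=v$ outside $I$.
\end{proof}

\section{Global stability: Proof of Theorem \ref{thm:stab}}\label{sec:stab}

Existence and uniqueness are part of Proposition \ref{prop:wp}. It remains to prove the decay.

\subsection{Decay in $L^2$}
\begin{proposition}\label{prop:L2}
For $R\ge0$ there is a time $1\le T_R\le Ce^{CR^2}$, with $C$ independent of $s$, such that the following holds. If $u_0\in H^0_0$ and $\norm{u_0}\le R$, then the solution of \eqref{eq:closed} satisfies
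\begin{equation}\label{eq:L2}
\norm{u(t)}\le e^{1-t/T_R}\norm{u_0}\qquad(t\ge0).
\end{equation}
The same bound holds for $u(t)=S(t)u_0$.
\end{proposition}

\begin{proof}
In both cases $Pu+\frac\varepsilon2\px(u^2)=-G^2u$, with $\varepsilon=1$ or $\varepsilon=0$. By continuous dependence we may assume that $u$ is smooth. Then $\frac d{dt}\norm u^2=-2\norm{Gu}^2$, so
\begin{equation}\label{eq:diss}
\int_0^\infty\norm{Gu}^2\,dt\le\tfrac12\norm{u_0}^2 .
\end{equation}
Fix an open arc $I$ with $\overline I\subset\omega$, and a real $\rho\in C_c^\infty(I)$ with $\int\rho=1$. Put
\[
c(t)=\int_\T\rho u\,dx,\qquad w=u-c,\qquad a=\mu+\tfrac\varepsilon2(u+c).
\]
As $u$ has mean zero, $\norm u\le\norm w\le C\norm u$. Also $\norm a\le C(1+R)$, and
\begin{equation}\label{eq:w}
Lw+\px(aw)=-G^2u-c' .
\end{equation}

The function $\tilde w=u-\int gu$ satisfies $g\tilde w=Gu$ and $w=\tilde w-\int\rho\tilde w$. Since $\inf_Ig>0$,
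\begin{equation}\label{eq:local}
\norm w_{L^2(I)}\le C\norm{Gu}.
\end{equation}
Next, integrate \eqref{eq:w} against $\rho$. The time derivative drops out because $\int\rho w=0$ for all $t$, and we get
\begin{equation}\label{eq:c}
|c'|=\Big|\int_\T\big((-1)^{j+1}\rho^{(n)}w+\rho'aw-\rho\,G^2u\big)\,dx\Big|\le C(1+R)\norm{Gu}.
\end{equation}

Fix a real $\eta\in C_c^\infty((0,1))$ with $\int\eta^2=1$. For $T\ge1$ let $\eta_T(t)=\eta(t/T)$. Apply Proposition \ref{prop:obs} to $\eta_Tw$, for which
\[
f=\eta_T'w-\eta_T(G^2u+c').
\]
The term $\eta_T'w$ has $L^2_{t,x}$ norm at most $CT^{-1/2}\norm{u_0}$. All other terms on the right are controlled by \eqref{eq:diss}, \eqref{eq:local} and \eqref{eq:c}. Since $\norm{u(t)}$ is nonincreasing, we obtain
\[
\sqrt T\,\norm{u(T)}\le\norm{\eta_Tw}_{L^2((0,T)\times\T)}\le K\norm{u_0},\qquad K=Ce^{CR^2}\ge1 .
\]
For $T_R=e^2K^2$ this says $\norm{u(T_R)}\le e^{-1}\norm{u_0}$. Iteration and monotonicity give \eqref{eq:L2}.
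\end{proof}

\subsection{Decay in $H^s$}
Set $\gamma=1/T_1$. By Proposition \ref{prop:L2} and linearity, the bound
\begin{equation}\label{eq:S}
\norm{S(t)f}_s\le Ce^{-\gamma t}\norm f_s\qquad(f\in H^s_0,\ t\ge0)
\end{equation}
holds for $s=0$. For an integer $m\ge1$, the operator $(A-G^2)^m$ commutes with $S(t)$. It differs from $\pm\px^{mn}$ by an operator bounded from $H^{mn-1}$ to $L^2$, so $\norm f_{mn}\simeq\norm f+\norm{(A-G^2)^mf}$. This proves \eqref{eq:S} for $s=mn$, and interpolation gives it for all $s\ge0$.

The norm $|f|_*=\sup_{t\ge0}e^{\gamma t}\norm{S(t)f}_s$ is therefore equivalent to $\norm f_s$, and it satisfies $|S(t)f|_*\le e^{-\gamma t}|f|_*$. Let $u$ solve \eqref{eq:closed} with $u_0\in H^s_0$, and let $R=\norm{u_0}$. Applying \eqref{eq:compare} from time $m\tau$, we get
\[
|u(m\tau+t)|_*\le e^{-\gamma t}\big(1+C\norm{u(m\tau)}\big)\,|u(m\tau)|_*\qquad(0\le t\le\tau,\ m=0,1,\dots).
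\]
Multiplying these inequalities gives
\[
|u(t)|_*\le\exp\Big(C\sum_{m\ge0}\norm{u(m\tau)}\Big)e^{-\gamma t}|u_0|_*\qquad(t\ge0).
\]
By \eqref{eq:L2}, the sum is at most $eR(1+T_R/\tau)\le Ce^{CR^2}$. This proves Theorem \ref{thm:stab}. \qed

\section{Global controllability: Proof of Theorem \ref{thm:control}}\label{sec:control}

\subsection{Small states}
By \eqref{eq:S}, we can fix $T_*>0$ such that $S(T_*)$ has norm at most $\frac12$ on $H^s_0$. As $W(T_*)$ is unitary, $W(T_*)-S(T_*)$ is invertible on $H^s_0$. Let $v_0,v_1\in H^s_0$ have norm at most $\delta$. For $u$ in the space $X^s$ over $(0,T_*)$, define
\begin{align*}
f_u&=\big(W(T_*)-S(T_*)\big)^{-1}\big(v_1-W(T_*)v_0-Q(u,u)(T_*)\big),\\
\Psi u&=Wv_0+(W-S)f_u+Q(u,u).
\end{align*}
Then $\Psi u$ equals $v_0$ at time $0$ and $v_1$ at time $T_*$. By \eqref{eq:WS} and Lemmas \ref{lem:lin} and \ref{lem:bil},
\begin{align*}
\norm{\Psi u}_{X^s}&\le C\big(\delta+\norm u_{X^s}^2\big),\\
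\norm{\Psi u-\Psi v}_{X^s}&\le C\big(\norm u_{X^s}+\norm v_{X^s}\big)\norm{u-v}_{X^s}.
\end{align*}
Fix $\delta=1/(8C^2)$. Then $\Psi$ is a contraction of the closed ball of radius $2C\delta$. By \eqref{eq:WS}, its fixed point solves \eqref{eq:open} with $h=GS(t)f_u\in C([0,T_*];H^s)$. Thus any two states of norm at most $\delta$ in $H^s_0$ can be joined in time $T_*$.

\subsection{Large states}
After subtracting $\mu$, the states $u_0,u_1$ lie in $H^s_0$ and still have norm at most $R$. Let $u$ solve \eqref{eq:closed} with data $u_0$. Let $\check u$ solve the same equation with $g(-x)$ in place of $g(x)$, and with data $u_1(-x)$. By Theorem \ref{thm:stab}, applied to both cutoffs, there is a time
\[
0<t_1\le C\log\big(1+R\,\alpha(R)/\delta\big)\le Ce^{CR^2}
\]
at which both solutions have $H^s$ norm at most $\delta$. Here $\alpha$ is the larger of the two functions given by that theorem.

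Every term on the left of \eqref{eq:open} has an odd number of derivatives. Hence $U(t,x)=\check u(t_1-t,-x)$ solves \eqref{eq:open} on $[0,t_1]$ with $h=GU$. It satisfies $\norm{U(0)}_s\le\delta$ and $U(t_1)=u_1$.

Follow $u$ for time $t_1$, then join $u(t_1)$ to $U(0)$ in time $T_*$, and then follow $U$. This gives a solution in $C([0,T];H^s)$ from $u_0$ to $u_1$, with $T=2t_1+T_*$. Its control is piecewise continuous with values in $H^s$. Theorem \ref{thm:control} is proved. \qed

\section{Concluding remarks and open issues}\label{sec:remarks}

\subsection{The role of the dispersive estimates}
For smooth solutions, the proof of \eqref{eq:L2} uses only the energy identity and Section \ref{sec:carleman}. Lemmas \ref{lem:lin} and \ref{lem:bil} serve to construct solutions and to compare them with the linear flow. Existence, propagation of $H^s$ regularity and local control all rest on the one bilinear estimate in $L^2$.

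\subsection{The control time}
We do not claim that the bounds for $T$ and $\alpha$ are sharp. Laurent, Rosier and Zhang \cite[Remark 1.5]{LRZ} ask whether the control time can be chosen independently of the size of the states. The present argument does not answer this question.

\appendix

\section{Well-posedness: Proof of Proposition \ref{prop:wp}}\label{app}

On an interval $(0,T)$ with $T\le1$, let $\Gamma u=Wu_0-D(G^2u)+Q(u,u)$. Lemmas \ref{lem:lin} and \ref{lem:bil} give a constant $C_0\ge1$ such that, for $\sigma\in\{0,s\}$,
\begin{align}
\norm{\Gamma u}_{X^\sigma}&\le C_0\norm{u_0}_\sigma+C_0T^{1/4}\big(1+\norm u_X\big)\norm u_{X^\sigma},\notag\\
\norm{\Gamma u-\Gamma v}_X&\le C_0T^{1/4}\big(1+\norm u_X+\norm v_X\big)\norm{u-v}_X.\label{eq:diff}
\end{align}

\emph{Local existence.} Choose $\kappa$ so that $T=\tau=\kappa(1+R)^{-4}$ satisfies $C_0T^{1/4}(1+4C_0R)\le\frac12$ for every $R$. The set
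\[
\big\{u\in X:\ \norm u_{X^\sigma}\le2C_0\norm{u_0}_\sigma\ \text{ for }\sigma=0,s\big\}
\]
is closed in $X$ by Fatou's lemma, and $\Gamma$ is a contraction of it for the $X$ norm. The fixed point solves \eqref{eq:closed} on $[0,\tau]$. By \eqref{eq:lin} and \eqref{eq:diff}, it is a Lipschitz function of $u_0$, from $L^2$ to $X$, on the set $\norm{u_0}\le R$.

\emph{Proof of \eqref{eq:compare}.} By \eqref{eq:WS}, the difference $d=u-Su_0$ satisfies $d=-D(G^2d)+Q(u,u)$. Gr\"onwall's inequality and Lemma \ref{lem:bil} give
\[
\norm d_{L^\infty H^s}\le C\norm{Q(u,u)}_{X^s}\le C\norm{u_0}\,\norm{u_0}_s .
\]

\emph{Uniqueness.} A distributional solution in $C([0,T];H^0_0)\cap L^4L^4$ has $Pu\in L^2H^{-1}$. It therefore lies in $X$ and is a fixed point of $\Gamma$. By \eqref{eq:diff}, two such solutions that agree at some time also agree shortly afterwards. By continuity they agree at all later times.

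\emph{Global existence.} If $s\ge n$, then $u$ is $C^1$ in time with values in $L^2$, and $\frac d{dt}\norm u^2=-2\norm{Gu}^2\le0$. Since $\tau$ depends on the data only through $R$, the solution is global. By uniqueness, smooth data give solutions that are continuous in every $H^s$, and hence smooth by the equation.

If $s<n$, approximate $u_0$ by its Fourier partial sums. The Lipschitz dependence shows that $\norm{u(t)}$ is nonincreasing on $[0,\tau]$, so this solution is global too. Iterating the Lipschitz bound gives the continuity of $u_0\mapsto u(t)$ in $L^2$ for every $t$. \qed

\begin{thebibliography}{99}

\bibitem{BIT} A. V. Babin, A. A. Ilyin and E. S. Titi, \emph{On the regularization mechanism for the periodic Korteweg--de Vries equation}, Comm. Pure Appl. Math. 64 (2011), 591--648.

\bibitem{Bo} J. Bourgain, \emph{Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. II. The KdV-equation}, Geom. Funct. Anal. 3 (1993), 209--262.

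\bibitem{CKV} R. de A. Capistrano-Filho, C. Kwak and F. J. Vielma Leal, \emph{On the control issues for higher-order nonlinear dispersive equations on the circle}, Nonlinear Anal. Real World Appl. 68 (2022); arXiv:2109.00147 (whose numbering we follow).

\bibitem{CXZZ} Y. Chen, S. Xiang, Z. Zhang and J.-C. Zhao, \emph{Exponential mixing for Korteweg--de Vries equation with localized noise}, arXiv:2608.01863.

\bibitem{Da} R. Datko, \emph{Extending a theorem of A. M. Liapunov to Hilbert space}, J. Math. Anal. Appl. 32 (1970), 610--616.

\bibitem{ET} M. B. Erdo\u gan and N. Tzirakis, \emph{Global smoothing for the periodic KdV evolution}, Int. Math. Res. Not. (2013); arXiv:1103.4190.

\bibitem{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, \emph{On uniqueness properties of solutions of the $k$-generalized KdV equations}, J. Funct. Anal. 244 (2007), 504--535.

\bibitem{Ho55} L. H\"ormander, \emph{On the theory of general partial differential operators}, Acta Math. 94 (1955), 161--248.

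\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{Is} P. Isaza, \emph{Unique continuation principle for high order equations of Korteweg--de Vries type}, arXiv:1308.4739.

\bibitem{LRZ} C. Laurent, L. Rosier and B.-Y. Zhang, \emph{Control and stabilization of the Korteweg--de Vries equation on a periodic domain}, Comm. Partial Differential Equations 35 (2010), 707--744; arXiv:0905.3478.

\bibitem{NWX} J. Niu, M. Wang and S. Xiang, \emph{The periodic KdV with control on space-time measurable sets}, arXiv:2507.13740.

\bibitem{RoZ} L. Rosier and B.-Y. Zhang, \emph{Global stabilization of the generalized Korteweg--de Vries equation posed on a finite domain}, SIAM J. Control Optim. 45 (2006), 927--956.

\bibitem{Ru} D. L. Russell, \emph{Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions}, SIAM Rev. 20 (1978), 639--739.

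\bibitem{RZ96} D. L. Russell and B.-Y. Zhang, \emph{Exact controllability and stabilizability of the Korteweg--de Vries equation}, Trans. Amer. Math. Soc. 348 (1996), 3643--3672.

\bibitem{SS} J.-C. Saut and B. Scheurer, \emph{Unique continuation for some evolution equations}, J. Differential Equations 66 (1987), 118--139.

\bibitem{ZB} X. Zhao and M. Bai, \emph{Control and stabilization of high-order KdV equation posed on the periodic domain}, J. Partial Differ. Equ. 31 (2018), 29--46.

\bibitem{ZZ} X. Zhao and B.-Y. Zhang, \emph{Global controllability and stabilizability of Kawahara equation on a periodic domain}, Math. Control Relat. Fields 5 (2015), 335--358.

\bibitem{Zy} A. Zygmund, \emph{On Fourier coefficients and transforms of functions of two variables}, Studia Math. 50 (1974), 189--201.

\end{thebibliography}

\end{document}
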